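# On the Optimal Tree Width Dependence of Default Logic and Autoepistemic Logic with Parity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the time needed for extension existence in default logic and expansion existence in autoepistemic logic depends on tree width when the knowledge consists of parity constraints. Given a tree decomposition of width $k$ of the subformula graph, we solve the first problem in time $4^{k^2+O(k)}n^{O(1)}$ for theories over $\oplus,\leftrightarrow,\neg$ and the constants. We solve the second in time $2^{k^2+O(k)}n^{O(1)}$, even if $\wedge,\vee,\to$ are admitted wherever one argument speaks only about beliefs.

Both bases are optimal under the primal pathwidth SETH. For default logic on path decompositions, optimality is equivalent to that hypothesis. We also classify the finite sets $B$ of connectives for which $B\cup\{\top\}$ is functionally incomplete. If $B\cup\{\top\}$ generates the affine functions, an exponent quadratic in $k$ suffices for extension existence and is necessary unless $\mathrm{FPT}=\mathrm{W}[1]$. Otherwise a linear exponent suffices.

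## 1 Introduction

Default logic [20] and autoepistemic logic [17] both describe the beliefs of an agent by a fixed point. They differ in what counts as support for a belief. A default conclusion must be derived step by step, whereas an autoepistemic belief may support itself. Meier, Schmidt, Thomas and Vollmer [16] represent a theory over a set $B$ of connectives by the graph of its subformulae. Using Courcelle's Theorem, they give for both logics a running time $f(k)\cdot n$ at tree width $k$. This bound has the same form for every $B$ and for either logic. We ask whether the best possible $f$ tells the connectives apart, and whether it tells the two logics apart.

For unrestricted default logic, Fichte, Hecher and Schindler [5] gave an algorithm that is triple exponential in the tree width of a related graph. Fragments given by sets of connectives have been classified in classical complexity [2,4]. There, default logic with parity and default logic with negation alone are both NP-complete. We know of no earlier bounds on $f$ for these fragments. For parity constraints we obtain $4^{k^2+O(k)}$ in default logic and $2^{k^2+O(k)}$ in autoepistemic logic, up to polynomial factors. The two numbers have one explanation. A bag of the subformula graph can transmit about $2k$ variables, and $\mathbb F_2^{2k}$ has $2^{k^2+O(k)}$ subspaces and $4^{k^2+O(k)}$ flags. Autoepistemic logic pays for what is believed about a bag. Default logic also pays for the order in which it was derived.

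Our second contribution is that neither base can be lowered under the primal pathwidth SETH of Lampis [12]. This hypothesis survives the recently announced refutation of the ETH; see [13]. For default logic we give reductions in both directions. It follows that the default problem reduces to the autoepistemic one at the cost of a factor $\sqrt2+o(1)$ in path width, and that under the hypothesis this factor is optimal. Third, among the sets $B$ for which $B\cup\{\top\}$ is incomplete, parity is the only obstacle to time $2^{O(k)}n^{O(1)}$. In particular, this time suffices for the theories composed of literals that are studied in [16].

The closest earlier results concern other problems. Hecher [7] showed, assuming the ETH, that the order of derivations costs a factor $\log k$ in the exponent for normal logic programs. Lampis [12] proved that improving on $\sqrt2^{\,k^2}$ for hitting 4-cycles is equivalent to refuting his hypothesis. Several of our tools are borrowed. Storing quadratically many bits in a matrix over $\mathbb F_2$ underlies the rank-width lower bounds of [1], and sequences of boundary subspaces serve as table entries in [9]. Our autoepistemic algorithm uses Lovász's representative families [14], in the manner of [3,6].

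## 2 Preliminaries

*Complexity Theory.* The input size, including any given decomposition, is $n$. The primal graph of a CNF joins two variables if they share a clause. The *pw-SETH* [12] states that for no $\varepsilon>0$ can 3SAT be solved in time $(2-\varepsilon)^pn^{O(1)}$, given a path decomposition of width $p$ of the primal graph. Time $2^{o(p)}n^{O(1)}$ would imply $\mathrm{FPT}=\mathrm W[1]$ [13]. As there, $o(\cdot)$ is meant in the effective sense.

*Tree Width.* Tree decompositions are defined as usual, and a path decomposition is one whose tree is a path. We assume that a decomposition is given. This matters little, since tree width can be $(1+\varepsilon)$-approximated in time $k^{O(k/\varepsilon)}n^4$ [11].

*Default Logic.* A default theory $(W,D)$ consists of a finite set $W$ of formulae, the *facts*, and a finite set $D$ of defaults $\frac{\alpha:\beta}{\gamma}$. For $G\subseteq D$, let $E_G$ be the deductive closure of $W$ and the conclusions of $G$. We call $G$ *stable* if
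$$G=\{\tfrac{\alpha:\beta}{\gamma}\in D\mid \alpha\in E_G,\ \neg\beta\notin E_G\}.$$
We call $G$ *grounded* if it can be ordered so that each prerequisite follows from $W$ and the earlier conclusions. By Reiter's stage construction [20], the extensions are the sets $E_G$ with $G$ stable and grounded. The problem EXT asks whether one exists. If $W$ is inconsistent, the answer is yes. If $W$ is consistent, then so is $E_G$ for every stable $G$, since otherwise stability would force $G=\emptyset$.

The *graph* of $(W,D)$ is that of [16]. Its vertices are the defaults and the distinct subformulae of the facts and of all $\alpha,\neg\beta,\gamma$. A formula is adjacent to its immediate subformulae, and a default to its $\alpha,\beta,\gamma$. A decomposition of a theory means one of its graph. A *parity default theory* uses only connectives from $B_\oplus=\{\oplus,\leftrightarrow,\neg,\top,\bot\}$.

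*Autoepistemic Logic.* Formulae $L\varphi$ are treated as atoms by $\models$. Let $\Lambda$ contain exactly one of $L\varphi$ and $\neg L\varphi$ for each subformula $L\varphi$ of a finite set $\Sigma$. Then $\Lambda$ is *full* if, for all these subformulae, $L\varphi\in\Lambda$ iff $\Sigma\cup\Lambda\models\varphi$. Full sets correspond to stable expansions [18], and EXP asks whether one exists.

The graph of $\Sigma$ joins every subformula to its immediate subformulae, in particular $L\varphi$ to $\varphi$. (The vocabulary of [16] does not list this edge, but it is needed to recover $\Sigma$. The additional pendant vertices $\neg L\varphi$ used there change widths by at most one.)

A formula is *subjective* if all its propositions lie in the scope of an $L$. A *parity autoepistemic theory* is built from $B_\oplus$, $L$ and $\wedge,\vee,\to$, where every occurrence of the last three has a subjective argument. An example is Konolige's translation [10] of a parity default theory,
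$$\Sigma_{(W,D)}=W\cup\{(L\alpha\wedge\neg L\neg\beta)\to\gamma\mid \tfrac{\alpha:\beta}{\gamma}\in D\}.$$
It has a stable expansion iff $(W,D)$ has a stable set, grounded or not [15].

## 3 Linear Encodings

All vector spaces are over $\mathbb F_2$. Consider a tree $T$ of maximum degree three whose nodes carry bags of *coordinates*, such that the bags containing any one coordinate are connected. Let $V_t$ be the space of vectors supported in the bag of $t$. For an edge $e=st$ put $V_e=V_s\cap V_t$, and for a subtree $S$ put $V_S=\sum_{t\in S}V_t$.

Let $S_1,S_2$ be disjoint subtrees joined by an edge $f$. Then $V_{S_1}\cap V_{S_2}=V_f$. Hence subspaces $A_i\subseteq V_{S_i}$ satisfy
$$(A_1+A_2)\cap V_{S_1}=A_1+(A_2\cap V_f),\tag{1}$$
and in particular
$$A_1\cap V_f=A_2\cap V_f\quad\Longrightarrow\quad (A_1+A_2)\cap V_{S_i}=A_i\quad(i=1,2).\tag{2}$$

A *flag* is a chain $F_0\subset\dots\subset F_h$ of subspaces with $\dim F_i=i$. A space of dimension $m$ has $\prod_{i=1}^m(2^i-1)$ maximal flags, and hence $2^{m^2/2+O(m)}$ flags. Counting reduced echelon forms shows that it has $2^{m^2/4+O(m)}$ subspaces.

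To write affine equations as vectors we use a coordinate $\mathbf 1$ for the constant term. A system with span $K$ is solvable iff $\mathbf 1\notin K$. In that case it implies exactly the equations in $K$.

A *rule* is a triple $(a,b,c)$ of vectors. A *run* of a set of rules is a sequence of distinct rules from it. Starting from the zero space, each rule adds its $c$ to the current span. We require:

- **(R1)** When a rule is applied, its $a$ lies in the current span.
- **(R2)** The final span $K$ does not contain $\mathbf 1$, and the applied rules are exactly those with $a\in K$ and $b\notin K$.

**Lemma 1.** *Let $(W,D)$ be a parity default theory with $W$ consistent, given with a tree decomposition of width $k$. In polynomial time one can compute a set of rules that has a run iff $(W,D)$ has an extension, together with a tree $T$ as above. Every bag contains $\mathbf 1$ and has at most $m=2k+3$ coordinates. Every rule is placed at its own node $t$ and consists of vectors of $V_t$. If the decomposition is a path, so is $T$.*

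*Proof.* Give each subformula $\varphi$ a coordinate $x_\varphi$ for its truth value. A formula $\varphi=\psi_1\circ\psi_2$ gets a second coordinate $x'_\varphi$ and the *defining equations*
$$x'_\varphi=x_{\psi_1},\qquad x_\varphi=x'_\varphi\circ x_{\psi_2}.$$
Negations and constants get the obvious single equation. A default $d=\frac{\alpha:\beta}{\gamma}$ gets two coordinates with the equations $x_d=x_\alpha$ and $x'_d=x_\beta$. The solutions of all these equations correspond bijectively to truth assignments. Add $x_\varphi=1$ for every fact $\varphi$.

Turn each equation $v$ into the rule $(0,\mathbf 1,v)$, and each default $d$ into the rule $(x_d+\mathbf 1,\ x'_d,\ x_\gamma+\mathbf 1)$. Every run applies all rules of the first kind, and they can be moved to the front. Then (R1) says that the applied defaults form a grounded set $G$, and (R2) says that $G$ is stable with $E_G$ consistent.

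Replace each vertex in each bag by its at most two coordinates, and add $\mathbf 1$. A rule involves only one vertex or two adjacent ones, so it fits into a bag. Duplicating nodes gives maximum degree three and at most one rule per node. ∎

## 4 Default Logic

We cut runs along the edges of $T$. A *play* on a subtree $S$ is a sequence of *events* of two kinds. An event either applies a rule placed in $S$, each at most once, or is an *input* $(e,v)$, where $e$ is an edge leaving $S$ and $v\in V_e$. An input adds $v$ to the current span unconditionally. We require (R1) and (R2) for the rules placed in $S$. Thus the plays on $T$ are the runs.

Let $K_0\subseteq K_1\subseteq\cdots$ be the successive spans of a play, and let $e$ leave $S$. The distinct spaces $K_j\cap V_e$ form a flag. Mark a step of this flag *in* if it is caused by an input through $e$, and *out* otherwise. The marked flag is the *trace* on $e$. Two traces are *opposite* if they have the same flag and differ in every mark.

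**Lemma 2.** *Let $S_1,S_2$ be disjoint subtrees joined by an edge $f$, and prescribe a trace on each edge leaving $S=S_1\cup S_2$. There is a play on $S$ with these traces iff there are plays on $S_1$ and $S_2$ that have the prescribed traces on the edges other than $f$, and opposite traces on $f$.*

*Proof.* Take a play on $S$. Write its spans as $K_j=A_j+A'_j$, where $A_j$ is spanned by the events belonging to $S_1$ and $A'_j$ by those belonging to $S_2$. By (1),
$$K_j\cap V_{S_1}=A_j+(A'_j\cap V_f).$$
An event of $S_1$ adds its own vector to this space. An event of $S_2$ either leaves the space unchanged or enlarges it by one vector $v\in V_f$. Delete the event in the first case, and replace it by $(f,v)$ in the second.

The new sequence has the spans $K_j\cap V_{S_1}$. It is a play on $S_1$, because all vectors tested in (R1) and (R2) lie in $V_{S_1}$. Its traces on edges other than $f$ are unchanged. On $f$ it has the flag of the spaces $K_j\cap V_f$, and a step is marked *in* iff the original event belongs to $S_2$. The symmetric construction for $S_2$ therefore gives the opposite trace.

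Conversely, take two plays with opposite traces on $f$ and common flag $F_0\subset\dots\subset F_h$. Delete the inputs through $f$ that do not enlarge the span. Cut each play into segments $0,\dots,h$ by removing the $h$ events that cause the steps of the flag. For $i=0,\dots,h$, execute segment $i$ of the first play and then segment $i$ of the second. If $i<h$, continue with the event causing step $i+1$ in the play where this step is marked *out*, and let both plays advance past that step.

We claim that the current span is always $K^1+K^2$, where $K^1,K^2$ are the current spans of the two plays. This is clear within segments. At step $i+1$, one play adds the vector of the executed event, after which its span contains $F_{i+1}$. The other play only adds a vector of $F_{i+1}$. This proves the claim.

Also, $K^1\cap V_f=K^2\cap V_f$ at all times. By (2), the merged span meets $V_{S_1}$ in $K^1$ and $V_{S_2}$ in $K^2$. So (R1), (R2) and the flags on all edges leaving $S$ are inherited. So are the marks, since only inputs through $f$ have been dropped. ∎

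**Theorem 3.** *For parity default theories given with a tree decomposition of width $k$, EXT is solvable in time $4^{k^2+O(k)}n^{O(1)}$.*

*Proof.* Test $W$ for consistency by Gaussian elimination, and apply Lemma 1. In a play on a single node $t$, inputs that do not enlarge the span can be deleted. The traces are then determined by the *record* of the play, which consists of

- the flag of its distinct spans,
- the source of each step, which is an edge or the rule at $t$, and
- the index $i$ of the span $F_i$ to which the rule is applied, if it is applied.

There are $2^{m^2/2+O(m)}$ possible records. Call a record *valid* if it comes from a play. This can be tested in time polynomial in $m$. A step can have source $e$ iff it enlarges the intersection with $V_e$, and the remaining conditions are membership tests for $a,b,c$ and $\mathbf 1$.

Root $T$, and let $S_t$ consist of $t$ and its descendants. Working upwards, compute the table of all traces that plays on $S_t$ have on the parent edge. Apply Lemma 2 once per child. It shows that a trace is in the table iff it comes from a valid record at $t$ whose trace on each child edge is opposite to an entry of that child's table. A run exists iff the root has such a record. With $m=2k+3$, the time is $2^{2k^2+O(k)}n^{O(1)}$. ∎

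On a path, a nondeterministic algorithm can overwrite one record by the next. This gives the following reduction, which is proved in Appendix A.

**Theorem 4.** *A parity default theory with a path decomposition of width $k$ can be transformed in polynomial time into a 3CNF with a primal path decomposition of width $2k^2+O(k\log k)$ that is satisfiable iff the theory has an extension.*

## 5 Autoepistemic Logic

Now the order of derivation is irrelevant, and we can guess the final span on each bag. We must still verify that everything guessed is actually derived. Recording which part is derived below a bag would require a second subspace and would spoil the base. Representative families avoid this.

A *switched system* consists of a tree $T$ as in Section 3 whose bags contain at most $m$ coordinates and also $O(m)$ Boolean *switches*. The bags containing a switch are connected. For each node $t$ and each assignment $\sigma$ to its switches, we are given a subspace $C_t(\sigma)\subseteq V_t$ and a list $\mathcal F_t(\sigma)$ of subspaces of $V_t$. A *solution* is an assignment $\sigma$ to all switches such that $K=\sum_tC_t(\sigma)$ satisfies $K\cap V_t\in\mathcal F_t(\sigma)$ for every $t$.

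**Lemma 5.** *If all lists have length at most $N$, the existence of a solution can be decided in time $N\cdot2^{O(m)}|T|^{O(1)}$.*

*Proof.* A *labelling* of a subtree $S$ consists of an assignment $\sigma$ to its switches and spaces $F_t\in\mathcal F_t(\sigma)$ for $t\in S$. We require $C_t(\sigma)\subseteq F_t$, and $F_s\cap V_e=F_t\cap V_e$ for all edges $e=st$ of $S$. Put $F_S=\sum_{t\in S}F_t$ and $K_S=\sum_{t\in S}C_t(\sigma)$. Induction on $|S|$ with (2) gives $F_S\cap V_t=F_t$.

Call a labelling of $T$ *complete* if $K_T=F_T$. Its assignment is then a solution. Conversely, a solution gives a complete labelling by $F_t=K\cap V_t$.

Root $T$, and let an edge $e$ split it into the lower part $S$ and the upper part $S'$. The *signature* of a labelling of $S$ consists of the values of the switches shared with $S'$ and the space $F_e=F_S\cap V_e$. Define signatures for $S'$ in the same way. Two labellings with the same signature combine into a labelling of $T$. Put $A=K_S\cap V_e$ and $A'=K_{S'}\cap V_e$. Both are subspaces of $F_e$. The combination is complete iff
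$$K_S+F_e=F_S,\qquad K_{S'}+F_e=F_{S'},\qquad A+A'=F_e.\tag{3}$$
Indeed, (3) gives $K_T\supseteq F_e$ and then $K_T\supseteq F_S+F_{S'}$. Conversely, intersecting $K_T=F_T$ with $V_S$ gives $K_S+A'=F_S$, by (1) and (2). This yields the first equation and, after intersecting with $V_e$, the third. The second is symmetric.

We store at most $2^m$ labellings of $S$ per signature. At the top node $t$ of $S$, try every assignment to its switches and every space $F_t$ in the list. Combine them with all stored labellings of matching signature for the children, and discard the results that are not labellings or violate $K_S+F_e=F_S$. This gives at most $N2^{O(m)}$ candidates.

For a candidate, let $\omega(A)$ be the wedge product of a basis of $A$. It lies in the exterior algebra of $V_e$, which has dimension at most $2^m$. For each signature and each value of $\dim A$, store candidates whose vectors $\omega(A)$ form a basis of the span of all these vectors.

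We show by induction that in any complete labelling, the part on $S$ can be replaced by a stored labelling of the same signature without losing completeness. First make this replacement for each child of $t$. By (3), the part on $S$ is now a candidate, and $A+A'=F_e$. Choose a complement $A''\subseteq A'$ of $A$ in $F_e$. Then $\omega(A)\wedge\omega(A'')\ne0$. By linearity, some stored candidate of the same signature has a space $\tilde A$ with $\dim\tilde A=\dim A$ and $\omega(\tilde A)\wedge\omega(A'')\neq0$. Hence $\tilde A+A'=F_e$, and (3) holds for this candidate.

At the root it therefore suffices to form the combinations and test them for completeness. Each combination costs time $2^{O(m)}|T|^{O(1)}$. ∎

**Theorem 6.** *For parity autoepistemic theories given with a tree decomposition of width $k$, EXP is solvable in time $2^{k^2+O(k)}n^{O(1)}$.*

*Proof.* Once $\Lambda$ is fixed, subjective formulae are constant and all formulae are affine. If $\Lambda$ is full and $\Sigma\cup\Lambda$ is inconsistent, then $\Lambda$ contains every $L\varphi$. We test this possibility by Gaussian elimination. It remains to look for a full $\Lambda$ with $\Sigma\cup\Lambda$ consistent.

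Use the coordinates and defining equations of Lemma 1 for the connectives of $B_\oplus$, and the equations $x_\varphi=1$ for $\varphi\in\Sigma$. Every other compound subformula $\varphi$ gets the coordinate $x_\varphi$ and a switch $\sigma_\varphi$. With $K$ the span of all equations, demand $\mathbf 1\notin K$ and the following.

- For $\varphi=L\psi$, add the equation $x_\varphi=\sigma_\varphi$. Demand that $x_\psi+\mathbf 1\in K$ iff $\sigma_\varphi=1$.
- For $\varphi=\psi_1\circ\psi_2$ with $\circ\in\{\wedge,\vee,\to\}$ and $\psi_1$ subjective, add the affine equation $x_\varphi=\sigma_\varphi\circ x_{\psi_2}$. Demand $x_{\psi_1}+\sigma_\varphi\mathbf 1\in K$. If only $\psi_2$ is subjective, exchange the roles of the arguments.

Suppose the demands are met, and read $\Lambda$ off the switches of the first kind. The equations are solvable. By induction on subformulae, in each solution every $x_\varphi$ is the truth value of $\varphi$. So each switch of the second kind equals the value of its subjective argument under $\Lambda$. The solutions thus correspond exactly to the models of $\Sigma\cup\Lambda$, and the demands of the first kind say that $\Lambda$ is full. Conversely, a full $\Lambda$ with $\Sigma\cup\Lambda$ consistent determines switches that meet all demands.

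Each equation or demand concerns one vertex or two adjacent ones, so it can be placed at a node $t$. Let $C_t(\sigma)$ be spanned by the equations placed at $t$, and let $\mathcal F_t(\sigma)$ list the subspaces of $V_t$ that meet the demands placed there. Lemma 5 applies with $m=2k+3$ and $N=2^{m^2/4+O(m)}$. ∎

## 6 Matrix Programs

To match Theorems 3 and 6 we use a flag as a rewritable memory. Fix $r\ge2$ and $s\ge1$, and split $\{1,\dots,rs\}$ into $r$ consecutive *levels* of size $s$. Write $i\prec j$ if $i$ has a lower level than $j$. Let $\mathcal M$ be the group of $rs\times rs$ matrices over $\mathbb F_2$ with unit diagonal whose other nonzero entries $(i,j)$ satisfy $i\prec j$.

**Definition 7.** An *$(r,s)$-matrix program* is a sequence of instructions acting on a matrix $M\in\mathcal M$, initially the identity.

- $\mathrm{add}(i,j)$, for $i\prec j$, nondeterministically either adds column $i$ to column $j$ or does nothing.
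- $\mathrm{test}(C)$ checks a clause $C$ of at most three literals over entries $M_{ij}$ with $i\prec j$.

The program *accepts* if some execution passes all tests.

**Lemma 8.** *Let a 3CNF be given with a primal path decomposition of width $p$. Suppose that $r=2$ and $p<s^2$, or that $r\ge3$ and $p<\binom{r-1}{2}s^2$. In time polynomial in $n,r,s$ one can construct an $(r,s)$-matrix program that accepts iff the formula is satisfiable.*

*Proof.* We single out more than $p$ entries as *cells*. For each cell we give a routine *reset* that can give it either value and that, whenever its tests pass, leaves all other cells unchanged.

For $r=2$, all entries $(i,j)$ with $i\prec j$ are cells. Column $i$ is a unit vector, so $\mathrm{add}(i,j)$ is a reset.

For $r\ge3$, the cells are the $\binom{r-1}2s^2$ entries with $1\prec i\prec j$, and row 1 is scratch space. To reset $(i,j)$, let $H=\{h\ne i\mid 1\prec h\prec j\}$ and do the following.

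1. Execute $\mathrm{add}(1,h)$ for all $h\in H$.
2. Test $M_{1h}=M_{hj}$ for all $h\in H$, using two clauses each.
3. Execute $\mathrm{add}(h,j)$ for all $h\prec j$.
4. Repeat the tests of step 2.

Step 1 changes only the entries $M_{1h}$ and can set them arbitrarily. Step 3 changes only column $j$. It can set the entries $M_{hj}$ with $h\prec j$ arbitrarily, because the columns $h\prec j$ form a basis of the vectors supported on these rows. Steps 2 and 4 force the cells $(h,j)$ with $h\in H$ to keep their values, and put no condition on $(i,j)$.

Assign cells to variables greedily along the path, so that variables sharing a bag get different cells. Reset the cell of a variable when it is introduced, and test each clause at a bag containing its variables. ∎

Call facts and defaults *items*. When the items of a theory are listed in some order, a variable is *alive* from the first to the last item containing it. The *load* is the maximum number of variables alive at one item.

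**Lemma 9.** *From an $(r,s)$-matrix program one can construct in polynomial time a parity default theory with items of bounded size and load $rs+r+O(1)$ that has an extension iff the program accepts. For $r=2$, it also has a stable set iff the program accepts.*

*Proof.* By adding tautological tests, assume that for each level $\ell<r$ some test mentions an entry in a row of level $\ell$.

Write $\alpha\Rightarrow\gamma$ for $\frac{\alpha:\top}{\gamma}$. To *require* a variable $q$ is to add $\frac{\top:\neg q}{\bot}$. The gadget $y:=x\oplus c\,x'$ has a fresh *data variable* $y$, a fresh *choice variable* $c$, and the defaults
$$\frac{\top:c}{c},\qquad\frac{\top:\neg c}{\neg c},\qquad c\Rightarrow\big(y\leftrightarrow(x\oplus x')\big),\qquad\neg c\Rightarrow(y\leftrightarrow x).$$

While listing the items, we maintain current data variables $x_1,\dots,x_{rs}$ and current *tokens* $t_1,\dots,t_{r-1}$. Initially these are variables $z_1,\dots,z_{rs}$ and $t_1^0,\dots,t_{r-1}^0$.

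- **Start.** Add the facts $\neg z_i$ for $i$ of level 1. For $1\le\ell\le r-2$ and $i$ of level $\ell+1$, add $t^0_\ell\Rightarrow\neg z_i$. Require every $t^0_\ell$.
- **$\mathrm{add}(i,j)$.** Add a gadget $y:=x_i\oplus c\,x_j$, and make $y$ the current $x_i$.
- **$\mathrm{test}(C)$.** Require a fresh *clause variable* $q$. For each literal of $C$, say over $M_{ij}$ with $i$ of level $\ell$, perform the following *read*. A chain of gadgets, one for each $h\succ i$, computes $y=x_i\oplus\bigoplus_{h\succ i}c_hx_h$. Add $\neg y\Rightarrow(t_\ell\leftrightarrow t')$ with a fresh $t'$, which becomes the current $t_\ell$. Add $c_j\Rightarrow q$ if the literal is positive, and $\neg c_j\Rightarrow q$ otherwise.
- **End.** Add the current tokens as facts.

Apart from the current data variables and tokens, only $O(1)$ variables are alive at any item. This gives the load.

The facts are consistent, so a stable set $G$ has a consistent $E_G$, which contains every required variable. Each fact, and each conclusion other than $\bot$, involves only one of the four sorts of variables. So the consequences of one sort depend only on the formulae of that sort.

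For each choice variable $c$, exactly one of $c,\neg c$ lies in $E_G$, and we identify $c$ with the resulting bit. These bits select one equation per gadget. The selected equations leave $z$ unconstrained and make every data variable a linear form in $z$.

The bits of the add gadgets define an execution of the program, and $z=Mx$ holds throughout. Indeed, substituting $x_i=y+cx_j$ adds $c$ times column $i$ to column $j$. In a read of row $i$ we therefore have
$$y=z_i+\sum_{h\succ i}(c_h+M_{ih})\,x_h.$$
As $M^{-1}\in\mathcal M$, the $x_h$ with $h\succ i$ are linearly independent forms in the $z_h$ with $h\succ i$. Call the read *correct* if $c_h=M_{ih}$ for all $h\succ i$. A correct read has $y=z_i$. In an incorrect read, $y$ involves $z_i$ and some $z_h$ with $h\succ i$. In either case, $\neg y$ can be derived only once $\neg z_h$ is available for every $z_h$ involved.

The tokens of level $\ell$ form a chain whose last member is a fact. So $t^0_\ell$ is derivable exactly when the token defaults of all reads of level $\ell$ have been applied. In particular, all token defaults are in $G$.

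Suppose that $G$ is grounded, and fix an order witnessing this. No $\neg z_h$ of level $r$ is ever concluded. Concluding one of level $\ell+1$ needs the token defaults of all reads of level $\ell$. There is such a read, and it needs some $\neg z_i$ of level $\ell$. By induction, nothing of a level above $\ell$ is available before all token defaults of level $\ell$ have been applied. Thus all reads are correct. For $r=2$ this follows without groundedness, since no $\neg z_h$ of level 2 is available at all. Each clause variable lies in $E_G$, so the execution passes every test.

Conversely, take an accepting execution and set the choice bits accordingly, with all reads correct. Apply the matching gadget defaults. Then, level by level, apply the token defaults and conclude the $\neg z_i$ of the next level below $r$. Finally apply all defaults for clause variables whose prerequisites hold. This derives every required variable. The result is consistent, as we may set all data variables to 0 and all tokens and clause variables to 1. Every unapplied default is a requirement, or has the wrong choice literal as its prerequisite or justification. So the applied set is stable and grounded. ∎

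The last step halves the width. It rests on the fact that a subformula with one argument on each side of a cut can transmit two variables.

**Lemma 10.** *A parity default theory with items of bounded size and load $w$ can be transformed in polynomial time into a parity default theory $(W',D')$, together with path decompositions of width $w/2+O(1)$ of both $(W',D')$ and $\Sigma_{(W',D')}$. The transformation preserves whether there is an extension and whether there is a stable set.*

*Proof.* Assume that $w$ is even. Assign the variables to $w$ *registers*, so that variables sharing a register are never alive together, and group the registers into pairs. An item *visits* a pair if it contains a variable of one of its registers. For each visit take two fresh variables, one per register. In each item, replace every variable by the fresh variable of its register.

Consider consecutive visits to a pair, by items $i<j$, with fresh variables $(u,v)$ and $(u',v')$. Their *link* is the formula $g=v\oplus u'$. If some variable of the first register is alive at both items, add the fact
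$$(g\oplus v)\leftrightarrow u$$
and attach it to $i$. If some variable of the second register is alive at both, add
$$(g\oplus u')\leftrightarrow v'$$
and attach it to $j$.

These facts are equivalent to $u'\leftrightarrow u$ and $v\leftrightarrow v'$. Together they say exactly that all copies of an original variable are equal. Hence corresponding sets of defaults entail the same prerequisites and refute the same justifications. Stability and groundedness are therefore preserved.

In either graph there are $O(1)$ formulae without variables. Every other vertex, except for the links, belongs to a single item, and each item owns $O(1)$ vertices. A neighbour of such a vertex belongs to the same item, has no variables, or is a link with an end at that item. Let the $i$th bag contain the vertices of item $i$, the formulae without variables, and all links whose closed interval contains $i$. This is a path decomposition. Each pair contributes at most one link to the bag, or two if item $i$ visits it. So the width is $w/2+O(1)$. ∎

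**Theorem 11.** *3SAT with a primal path decomposition of width $p$ reduces in polynomial time*

1. *to EXT for parity default theories with a path decomposition of width $\sqrt{p/2}+O(p^{1/4})$, and*
2. *to EXP for parity autoepistemic theories with a path decomposition of width $\sqrt p+O(1)$.*

*Proof.* Compose Lemmas 8, 9 and 10. For (1), take $r=s=\lceil(2p+2)^{1/4}\rceil+2$. Then $\binom{r-1}2s^2\ge(r-2)^4/2>p$, and the load is $\sqrt{2p}+O(p^{1/4})$. For (2), take $r=2$ and $s=\lfloor\sqrt p\rfloor+1$, and output $\Sigma_{(W',D')}$. ∎

**Corollary 12.** *Consider parity theories given with a path decomposition of width $k$.*

1. *EXT is solvable in time $(4-\varepsilon)^{k^2}n^{O(1)}$ for some $\varepsilon>0$ iff the pw-SETH fails.*
2. *If EXP is solvable in time $(2-\varepsilon)^{k^2}n^{O(1)}$ for some $\varepsilon>0$, then the pw-SETH fails.*
3. *Neither problem is solvable in time $2^{o(k^2)}n^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[1]$.*

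*Proof.* In Theorem 11 we have $k^2=p/2+O(p^{3/4})$ and $k^2=p+O(\sqrt p)$, respectively. This gives all three lower bounds. Conversely, by Theorem 4, time $(2-\varepsilon)^pn^{O(1)}$ for 3SAT gives time $(2-\varepsilon)^{2k^2+O(k\log k)}n^{O(1)}$ for EXT. ∎

The lower bounds hold a fortiori for tree decompositions. They also determine the cost of passing from one logic to the other.

**Corollary 13.** *There is a polynomial-time many-one reduction from EXT to EXP on parity theories that turns path decompositions of width $k$ into path decompositions of width $\sqrt2\,k+O(\log k)$. Under the pw-SETH, no such reduction outputs even tree decompositions of width $(\sqrt2-\varepsilon)k+O(1)$, for any $\varepsilon>0$.*

*Proof.* Compose Theorem 4 with Theorem 11(2). A better reduction followed by Theorem 6 would contradict Corollary 12(1). ∎

Finally, the quadratic exponent is particular to parity. Write $[B]$ for the clone generated by $B$. The following is proved in Appendix B.

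**Theorem 14.** *Let $B$ be a finite set of Boolean functions such that $B\cup\{\top\}$ is not functionally complete. Consider EXT for $B$-default theories given with a tree decomposition of width $k$.*

1. *If $[B\cup\{\top\}]$ is the clone of all affine functions, the problem is solvable in time $2^{O(k^2)}n^{O(1)}$. It is not solvable in time $(4-\varepsilon)^{k^2}n^{O(1)}$ under the pw-SETH, nor in time $2^{o(k^2)}n^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[1]$.*
2. *Otherwise it is solvable in time $2^{O(k)}n^{O(1)}$.*

## 7 Conclusion

For parity theories we have shown that the dependence on tree width is $4^{k^2+O(k)}$ in default logic and $2^{k^2+O(k)}$ in autoepistemic logic, with optimal bases under the pw-SETH. In this fragment, and under this hypothesis, the demand for grounded beliefs squares the dependence on the parameter.

Two questions remain. For parity connectives of arity three or more, a subformula can carry three coordinates at a branching node, and we do not know whether base 4 can still be reached. We also do not know whether the converse of Corollary 12(2) holds.

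## A From Flags to Satisfiability

*Proof of Theorem 4.* We may assume that $W$ is consistent. Apply Lemma 1, and insert nodes without rules so that the first bag is $\{\mathbf 1\}$ and consecutive bags differ in at most one coordinate. By Lemma 2, a run exists iff there are valid records at all nodes with opposite traces on every edge. We show how to pass nondeterministically from one record to the next within $m^2/2+O(m\log m)$ bits.

Represent a flag by rows $v_1,\dots,v_h$, where $v_1,\dots,v_i$ span $F_i$, and by pivot coordinates $p_1,\dots,p_h$. Row $v_i$ has a 1 at $p_i$ and zeros at $p_1,\dots,p_{i-1}$. Omitting these zeros, it fits into a slot of $m-i+1$ bits. Any ordered basis of the flag can be brought into this form row by row, by reducing each row with the preceding ones. The pivots and the rest of the record take $O(m\log m)$ bits. Membership in $F_i$ can be tested with one extra row.

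If the bag does not change, neither does the flag. Suppose a coordinate $x$ disappears. If no row contains $x$, the flag again stays the same. Otherwise let $v_q$ be the first row containing $x$. Step $q$ is then the only step that does not enlarge the intersection with the hyperplane $x=0$. A basis of the restricted flag is obtained by adding $v_q$ to all later rows containing $x$ and deleting $v_q$.

Suppose instead that $x$ appears. By the same description, the flags restricting to the current one are obtained by either leaving the basis unchanged or inserting, at any position, one vector containing $x$.

In all cases, the new $i$th row is computed from the old rows $i-1,i,i+1$, one further vector, and the new rows preceding it. We can therefore overwrite the slots in increasing order, while buffering $O(1)$ rows and both pivot lists. Then we guess the rest of the new record, check its validity, and compare its marks with the old ones. Each transition takes time polynomial in $m$ and depends on only $O(m)$ bits of the instance, which we hard-wire.

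Encode the concatenated transitions by the Cook–Levin construction in the form used by Iwata and Yoshida [8]. There is one variable for each binary tape cell and time, and head positions are written in binary. The path decomposition passes from one time to the next by replacing the cell variables one at a time. States, head positions, the small work tapes and the auxiliary variables for conversion to 3CNF add $O(m\log m)$ to the width. The total is $m^2/2+O(m\log m)=2k^2+O(k\log k)$. ∎

## B Other Sets of Connectives

*Proof of Theorem 14.* (1) In Lemma 1, give each subformula one extra coordinate per argument. Then $m=O(k)$, and the proof of Theorem 3 gives the upper bound.

For the lower bounds, note that some function in $B$ has two essential arguments. Fixing its other arguments to $\top$ gives an operation $\circ$ that equals $\oplus$ or $\leftrightarrow$ and occupies a single vertex. We have $(v\circ u')\circ v\equiv u'$ and $(v\circ u')\circ u'\equiv v$. So in Lemma 10 we may use $g=v\circ u'$, $g\circ v$ and $g\circ u'$. Express all remaining connectives by fixed formulae over $B\cup\{\top\}$. Then replace $\top$ by a new variable, which is added to the facts and to every bag. Each item still owns $O(1)$ vertices, so Theorem 11(1) holds for $B$-default theories.

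(2) Suppose every function in $B$ maps $(1,\dots,1)$ to 1. Then the all-ones assignment satisfies all facts, justifications and conclusions, so applying defaults exhaustively gives an extension. Otherwise $[B\cup\{\top\}]$ contains both constants. By Post's completeness criterion [19], $B$ then consists of monotone functions or of affine functions. In the affine case no function has two essential arguments, since we would otherwise be in case (1).

The defining equations, which need not be affine now, fit into bags of $O(k)$ Boolean coordinates. Dynamic programming over assignments to bags thus decides consistency and entailment among subformulae in time $2^{O(k)}n^{O(1)}$. In particular, we may assume that $W$ is consistent.

*Monotone functions.* Every consistent $E_G$ is satisfied by the all-ones assignment. So it refutes a justification iff that justification is unsatisfiable. Delete the defaults with unsatisfiable justification, and apply the others exhaustively, ignoring justifications. The result is the only possible extension, and it is one iff it is consistent. This takes polynomially many entailment tests.

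*Functions with at most one essential argument.* Every formula is equivalent to a literal or a constant, and we replace it by that. In the graph, contract each nonconstant formula along its essential arguments into its variable. This shows that the incidence graph of variables and defaults has width at most $k$. Replace each default in each bag by its variables, and turn each fact $\gamma$ into $\frac{\top:\top}{\gamma}$. After duplicating nodes, the tree has maximum degree three, its bags have $O(k)$ variables, and each default is placed at its own node, whose bag contains its variables.

Use switches to choose a consistent set $E$ consisting of $\top$ and literals. Call a default *active* if $\alpha\in E$ and the complement of $\beta$ is not in $E$. Demand $\gamma\in E$ for every active default. Further switches *select* some active defaults whose conclusions are literals, at most one for each literal. To enforce the last condition locally, give each node a switch for each literal over its bag, shared with its parent. It records whether a default concluding that literal is selected at or below the node. There are $O(k)$ switches per bag, and forbidden assignments receive empty lists.

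The set $E$ generates an extension iff some selection directs a spanning tree of $E$ away from $\top$, with edges from prerequisites to conclusions. It suffices to ask that the selected edges connect $E$ as an undirected graph. Indeed, there are at most $|E|-1$ of them, so they then form a tree in which every literal has in-degree one.

Take a coordinate $x_\lambda$ for each literal $\lambda$, and put $x_\top=0$. Let a selected default contribute $x_\alpha+x_\gamma$ at its node. The selected edges connect $E$ iff these vectors span the space generated by all $x_\lambda$ with $\lambda\in E$. This holds iff, for every $t$, their span meets $V_t$ in the space generated by those $x_\lambda$ with $\lambda\in E$ that lie in the bag of $t$. We have obtained a switched system with $m=O(k)$ and $N=1$, and Lemma 5 solves it in time $2^{O(k)}n^{O(1)}$. ∎
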